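# Neutralizing Evidence through Half-Truths

Claude

*Autonomous unpublished manuscript*

## Abstract

A deceiver does not always need to plant a false belief. Often it is enough that the audience examines the evidence and ends up where it started. We study this goal in the half-truth model of Estornell, Das, and Vorobeychik, where an adversary masks some of $n$ independent bits from an observer who is oblivious to the attack. Masking every bit returns the posterior to the prior, and we ask how few masks have the same effect. Suppose the observer predicts a single event, which may depend on the bits in any way, and the priors of the bits are bounded away from 0 and 1. We show that $O(\sqrt{n\log(1/\epsilon)}+\epsilon^{-2})$ masks bring the posterior within $\epsilon$ of the prior with probability 0.99, and that they can be found in randomized polynomial time. For small $\epsilon$ this bound, capped at $n$, is tight even for monotone additive transitions. Neither assumption can be dropped: with rare bits, or with two events, almost every bit may have to be masked.

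## 1 Introduction

Doubt can serve a deceiver as well as belief. A manufacturer with an unfavorable safety record need not persuade a regulator that its product is excellent. It may be content if the record appears to say nothing either way. Withholding the whole record would achieve this, but would also be noticed. The manufacturer would much prefer to publish nearly all of it, falsify none of it, and still leave the regulator's opinion unchanged.

Estornell, Das, and Vorobeychik (2020) provide a model in which this can be made precise. An adversary sees the first layer of a two-stage Bayes network and masks some of its variables. An observer, who does not account for the masking, then predicts the second layer. They construct networks on which masking produces a completely wrong posterior, using a budget linear in the number of variables, and they show that an optimal mask is hard to approximate. These results leave open what a small budget is guaranteed to achieve on a network that was not built for the attack.

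A completely wrong posterior cannot be guaranteed. If the predicted variable is the parity of fair bits, every nonempty mask yields the belief $1/2$. The one belief that is available on every network is the prior. We therefore ask: *how many variables must be hidden for the remaining evidence to have the same effect as no evidence at all?* This is a question specific to omissions. When the predicted variable is a deterministic function of the evidence, an adversary who can only alter values produces the belief 0 or 1, whatever its budget.

We first show that two restrictions are needed. If the bits can be very rare, or if two predictions must be restored at once, then almost everything may have to be hidden. We next consider one prediction, with all priors in $[\beta,1-\beta]$ for a fixed $\beta>0$. For large $n$ and small accuracy $\epsilon$, we prove that the expected number of masks needed on the worst network is

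$$\Theta\Big(\min\big\{n,\ \sqrt{n\log(1/\epsilon)}+\epsilon^{-2}\big\}\Big).$$

We also determine the budget needed to succeed with probability $1-\delta$, for $1/n\le\delta\le1/4$, and give a polynomial-time algorithm that attains it. For instance, $O(\sqrt{n\log n})$ masks restore the prior to within $n^{-1/4}$, except with probability $1/n$. The upper bound assumes nothing about the transition probabilities.

The main difficulty is that the target is two-sided. A single variable can move the belief by a constant, so an attack that pushes toward the prior can jump over it. Our algorithm works through the variables in random blocks, chosen so that large jumps are very unlikely. In each block it builds one mask that keeps the belief from falling and another that keeps it from rising, and then interpolates between them.

**Related Work** Masking has also been studied as a game between a defender and an attacker (Wu et al. 2021) and as an attack on causal structure learning (Koyuncu et al. 2023). Ye, Cho, and El Rouayheb (2020) use erasures to make a released sequence independent of its sensitive positions. Their observer knows the erasure mechanism, so the requirement is different from ours. Dodos, Kanellopoulos, and Tyros (2014) show that, for any bounded function, some small constant fraction of the coordinates can be revealed while the conditional expectation typically stays near the mean. In our terms, this is a mask that ignores the realization and hides most of the variables.

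A second line of work concerns tampering with about $\sqrt n$ inputs of a random process, as in Lichtenstein, Linial, and Saks (1989). Bar-Joseph and Ben-Or (1998) show that hiding roughly this many inputs forces some outcome of a one-round coin-flipping game, though the adversary does not choose which. Closest to our result is the computational concentration of measure of Etesami, Mahloujifar, and Mahmoody (2020). They *overwrite* $O(\sqrt{n\log(1/(\epsilon\delta))})$ coordinates to enter a set of measure $\epsilon$, and deduce that a *Lipschitz* function can be moved close to its mean. We use only omissions and make no Lipschitz assumption, and the optimal budget acquires a second term.

We borrow several techniques. Algorithm 1 adapts the multiplicative rule of Etesami et al. to masking. It intervenes with a small probability, as do Haitner and Karidi-Heller (2020), and a mask acts like the resetting operation of Mahloujifar, Diochnos, and Mahmoody (2018). Eldan, Wigderson, and Wu (2023) bound derivatives along a controlled process by combining hypercontractivity for random restrictions with a change of measure, for functions of small influence. Lemmas 6 and 7 follow that idea. To our knowledge, the neutralization problem, the blockwise interpolation, and the resulting bounds are new.

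## 2 Preliminaries

The first layer of the network is a vector $X=(X_1,\dots,X_n)$ of independent bits with $\mathbb P(X_i=1)=p_i$. Let $v_i=p_i(1-p_i)$. For $0<\beta\le1/2$, we call the prior *$\beta$-balanced* if every $p_i$ lies in $[\beta,1-\beta]$. In that case $v_i\ge\beta/2$.

A *prediction* is a function $f:\{0,1\}^n\to[0,1]$. The main example is the probability of a second-layer event given $X=x$. Following Estornell et al., we call $f$ *additive* if it depends only on the sum of a set of parent bits.

A *view* is a string $z\in\{0,1,*\}^n$, where $*$ marks a hidden bit. We extend $f$ to views by drawing the hidden bits from the prior and taking the expectation. Thus $f(z)$ is the belief of an oblivious observer, and $\mu=f(*,\dots,*)$ is the prior belief. We write $x\setminus\eta$ for the view of $x$ with the set $\eta$ hidden, and $z^{i\to a}$ for $z$ with coordinate $i$ set to $a$. Let $D_if(z)=f(z^{i\to1})-f(z^{i\to0})$.

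The interaction has three steps:

1. A realization $x$ is drawn from the prior.
2. The adversary sees $x$ and selects a mask $\eta\subseteq[n]$.
3. The observer forms the belief $f(x\setminus\eta)$.

**Definition 1.** A mask $\eta$ is *$\epsilon$-neutralizing* for $f$ at $x$ if $|f(x\setminus\eta)-\mu|\le\epsilon$. We write $K_\epsilon(x)$ for the least size of such a mask.

The full mask is always neutralizing, so $K_\epsilon(x)\le n$. Our algorithms know the prior and may evaluate $f$ on $\{0,1\}^n$, but they are not given its values on other views. An evaluation, an arithmetic operation, or a biased coin toss counts as one step.

For fair bits, let $\Sigma=\sum_i(2X_i-1)$, and let $\Sigma_k$ denote a sum of $k$ independent fair signs. We use the Berry–Esseen bound $|\mathbb P(\Sigma_k\ge y\sqrt k)-\bar\Phi(y)|\le k^{-1/2}$, where $\bar\Phi$ is the standard normal upper tail.

## 3 Limits of Neutralization by Half-Truth

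### 3.1 Rare Bits and Multiple Predictions

We begin with two settings in which little can be saved over total silence. The first uses an OR of rare bits, a construction that also appears in Estornell et al. (2020) and Haitner and Karidi-Heller (2020).

**Proposition 2.** *Let $n\ge2$, let every $p_i=1/n$, and let $f$ be the OR of the bits. With probability at least $1/4$, we have $K_\epsilon(X)\ge(1-4\epsilon)n$.*

*Proof.* All bits are zero with probability $(1-1/n)^n\ge1/4$. In that case a mask of size $k$ leaves the belief below $\mu$ by

$$(1-1/n)^n\big((1-1/n)^{-(n-k)}-1\big)\ge\frac{n-k}{4n}.\qquad\square$$

The second setting has fair bits, but the observer tracks two events.

**Proposition 3.** *Let the bits be fair, and let $f_1=\mathbf 1[\Sigma\ge\sqrt n]$ and $f_2=\mathbf 1[\Sigma\le-\sqrt n]$. At every realization, a mask that is $\epsilon$-neutralizing for both has size at least $(1-C(\epsilon+n^{-1/2}))n$, for an absolute constant $C$.*

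*Proof.* Put $\lambda=\epsilon+n^{-1/2}$. By taking $C\ge20$ we may assume $\lambda\le0.05$. Let the mask have size $k$. By symmetry, assume that the visible signs have a nonpositive sum. The belief about $f_1$ is then at most $\mathbb P(\Sigma_k\ge\sqrt n)$, so

$$\mathbb P(\Sigma_k\ge\sqrt n)\ge\bar\Phi(1)-\lambda>0.1.$$

Hoeffding's inequality gives $k>n/5$. The Berry–Esseen bound then gives $\bar\Phi(\sqrt{n/k})\ge\bar\Phi(1)-4\lambda$. The normal density is bounded below on $[1,\sqrt5]$, so $\sqrt{n/k}\le1+O(\lambda)$. $\square$

### 3.2 Lower Bound in the Additive Case

From now on we consider one prediction and a balanced prior. Two obstacles remain. The realization may be far from any point that changes the prediction, and the attainable beliefs may be too coarsely spaced.

**Theorem 4.** *There are absolute constants $c,\epsilon_0,n_0>0$ with the following property. For all $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $1/n\le\delta\le1/4$, some monotone additive prediction on $n$ fair bits satisfies*

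$$K_\epsilon(X)\ge c\min\Big\{n,\ \sqrt{n\ln\tfrac1{\epsilon\delta}}+\epsilon^{-2}\Big\}$$

*with probability greater than $\delta$.*

*Proof.* We first force $\Omega(\min\{n,\epsilon^{-2}\})$ masks at every realization. Let $n'$ be the even number in $\{n-1,n\}$. Let $f$ equal $1$, $1/4$ or $0$ according to whether the sum of the first $n'$ signs is positive, zero or negative. Write $\kappa_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$.

Suppose that $k$ of these $n'$ bits are masked. The visible sum $\sigma$ has the parity of $k$, and the belief is nondecreasing in $\sigma$.

- If $k$ is even, the belief is $\frac12-\frac{\kappa_k}4$ at $\sigma=0$ and at least $\frac12+\frac{\kappa_k}2$ at $\sigma=2$.
- If $k$ is odd, the belief is $\frac12-\frac{3\kappa_k}4$ at $\sigma=-1$ and $\frac12+\frac{\kappa_k}4$ at $\sigma=1$.

The belief is therefore at distance at least $\kappa_k/4$ from $1/2$, while $\mu=\frac12-\frac{\kappa_{n'}}4$. A neutralizing mask must have $\kappa_k\le\kappa_{n'}+4\epsilon$. The standard estimates $\kappa_k\ge(2k+2)^{-1/2}$ and $\kappa_{n'}\le(n'+1)^{-1/2}$ now give

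$$k\ge\tfrac1{50}\min\{n,\epsilon^{-2}\}-1.$$

This proves the theorem when $\epsilon<n^{-1/2}$.

Otherwise, let $\gamma=\min\{\epsilon,\delta\}\in[1/n,\epsilon_0]$ and $\theta=\sqrt{(n/2)\ln(1/\gamma)}$. If $\epsilon_0$ is small enough, then

$$\mathbb P(\Sigma\ge\theta)\ge\bar\Phi\Big(\sqrt{\tfrac12\ln(1/\gamma)}\Big)-n^{-1/2}\ge\gamma^{1/3}-\gamma^{1/2}>\gamma.$$

If $\gamma=\epsilon$, take $f=\mathbf 1[\Sigma\ge\theta]$ and the event $\Sigma\le0$. If $\gamma=\delta$, take $f=\mathbf 1[\Sigma\ge0]$ and the event $\Sigma\le-\theta$. In both cases $\mu>\epsilon$ and the event has probability greater than $\delta$. On that event, any mask of size less than $\theta/2$ leaves the belief at $0$.

Since $\ln(1/\gamma)\ge\frac12\ln\frac1{\epsilon\delta}$, the better of the two constructions gives the claim. $\square$

## 4 Half-Truth is as Good as Silence

We now match Theorem 4 for every prediction. Throughout this section the prior is $\beta$-balanced.

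### 4.1 Protecting the Belief on One Side

Let $J$ be an ordered block of $s$ coordinates. Call a function $G:\{0,1,*\}^J\to(-\infty,2]$ a *reserve of size $\alpha>0$* if $G(*,\dots,*)=\alpha$ and

$$(1-p_i)G(y^{i\to0})+p_iG(y^{i\to1})\ge G(y)\qquad\text{whenever }y_i=*.$$

The example to keep in mind is the distance from the current belief down to a floor. A reserve may be negative on many views. Algorithm 1 keeps it positive by occasionally hiding a harmful bit.

> **Algorithm 1** Push$(G)$
>
> 1. $y:=(*,\dots,*)$ and $\eta:=\emptyset$
> 2. **for each** $i\in J$, in order:
>    - $a_i:=$ a value $a\in\{0,1\}$ minimizing $G(y^{i\to a})$
>    - $u_i:=\min\{1,\ 2|G(y^{i\to1})-G(y^{i\to0})|/G(y)\}$
>    - **if** $x_i=a_i$, add $i$ to $\eta$ with probability $u_i$
>    - **if** $i\notin\eta$, set $y_i:=x_i$
> 3. **return** $\eta$

Both $a_i$ and $u_i$ are determined before $x_i$ is read. We call $U=\sum_{i\in J}v_iu_i^2$ the *effort* of the run.

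**Lemma 5.** *Run Algorithm 1 on $X_J$ with a reserve of size $\alpha$. Then $G(y)>0$ throughout, and $\mathbb E\,e^{U/4}\le2/\alpha$. For every $\gamma\in(0,1)$, with probability at least $1-2\gamma$,*

$$|\eta|\le4\sqrt{\tfrac s\beta\ln\tfrac2{\alpha\gamma}}.$$

*Proof.* Consider step $i$, and suppose $G(y)>0$. Let $q=\mathbb P(X_i=a_i)$, so that $q(1-q)=v_i$, and let $d=|G(y^{i\to1})-G(y^{i\to0})|/G(y)$. The reserve inequality gives

$$\frac{G(y^{i\to a_i})}{G(y)}\ge1-(1-q)d,\qquad\frac{G(y^{i\to1-a_i})}{G(y)}\ge1+qd.$$

The value $a_i$ can be shown only when $d<1/2$. Hence the next view $y'$ has $G(y')>0$.

Let $\Delta=\mathbb E[G(y)/G(y')]-1$, where the expectation is conditional on the past. If $d<1/2$, then $u_i=2d$ and

$$\Delta\le v_id\left(\frac{1-2d}{1-(1-q)d}-\frac1{1+qd}\right)=-\frac{v_id^2(1+2qd)}{(1-(1-q)d)(1+qd)}\le-v_id^2.$$

If $d\ge1/2$, then $u_i=1$ and $\Delta\le-v_id/(1+qd)\le-v_i/3$. In both cases $1+\Delta\le e^{-v_iu_i^2/4}$.

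It follows that $\exp(\frac14\sum_{j\le i}v_ju_j^2)/G(y)$, evaluated after step $i$, is a supermartingale starting at $1/\alpha$. Since $G\le2$, we obtain $\mathbb E\,e^{U/4}\le2/\alpha$.

Let $L=\ln\frac2{\alpha\gamma}\ge\ln\frac1\gamma$. By Markov's inequality, $U\le4L$ except with probability $\gamma$. When this holds, Cauchy–Schwarz gives $\sum_iu_i\le\sqrt{8sL/\beta}$. Step $i$ masks with conditional probability at most $u_i$. By the Azuma–Hoeffding inequality, $|\eta|\le\sum_iu_i+\sqrt{sL/2}$ except with probability $\gamma$. Together these give the stated bound. $\square$

### 4.2 Interpolating between Two Masks

Label the block $J=\{1,\dots,s\}$. Run Algorithm 1 twice on the same realization, with reserves $G^+$ and $G^-$ and independent coins. Let the masks be $\eta^\pm$ and the efforts $U^\pm$. Define the *hybrid masks*

$$\eta_j=\big(\eta^+\cap\{1,\dots,j\}\big)\cup\big(\eta^-\cap\{j+1,\dots,s\}\big),\qquad0\le j\le s.$$

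They lead from $\eta^-$ to $\eta^+$, changing at most one coordinate at a time.

These masks depend on the realization, so they could single out views at which one bit matters unusually much. The next lemma shows that doing so takes effort.

**Lemma 6.** *Let $g:\{0,1\}^J\to[0,1]$, let $\ell\ge1$ be an integer, and let $\epsilon,\Lambda>0$. Let $\mathcal E$ be the event that $U^+\le\Lambda$ and $U^-\le\Lambda$. For each $j\in J$,*

$$\mathbb P\Big(\mathcal E\text{ and }|g(X_J\setminus\eta_j)-g(X_J\setminus\eta_{j-1})|>\epsilon\Big)\le e^{\Lambda}\epsilon^{-\ell}\Big(\mathbb E\big[D_jg(X_J)^{2\ell}\big]\Big)^{1/2}.$$

*Proof.* Let $y=X_J\setminus\eta_j$. The two views agree outside coordinate $j$, so both beliefs lie between $g(y^{j\to0})$ and $g(y^{j\to1})$. They therefore differ by at most $|D_jg(y)|$.

Form $Y$ by filling the stars of $y$ from an independent copy $X'$ of $X$. Then $D_jg(y)$ is the expectation of $D_jg(Y)$ given $X$ and the coins, and these also determine $\mathcal E$. By the inequalities of Markov and Jensen, the probability in question is at most

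$$\epsilon^{-\ell}\,\mathbb E\big[|D_jg(Y)|^\ell\mathbf 1_{\mathcal E}\big].\tag{1}$$

We next compare the law of $Y$ with the prior. Let $\mathcal F_i$ be generated by the first $i$ coordinates of $X_J$ and $X'_J$ and by the coins of the first $i$ steps of both runs. Let $\bar u_i$ be the value of $u_i$ in the $G^+$ run if $i\le j$, and in the $G^-$ run otherwise. It is $\mathcal F_{i-1}$-measurable.

The bit $Y_i$ differs from $X_i$ exactly when $X_i$ is harmful for that run, is masked, and is redrawn to the other value. Hence

$$\mathbb P(Y_i=1\mid\mathcal F_{i-1})=p_i\pm v_i\bar u_i\in(0,1).$$

Let $\nu_i$ be this conditional law and $\pi_i$ the prior law of $X_i$. Put $\Gamma=\prod_i\nu_i(Y_i)/\pi_i(Y_i)$. Successive conditioning shows that $\mathbb E[\psi(Y)/\Gamma]=\mathbb E\,\psi(X_J)$ for every function $\psi$.

The $i$th factor of $\Gamma$ has conditional mean $1+v_i\bar u_i^2$, so $\mathbb E[\Gamma\exp(-\sum_iv_i\bar u_i^2)]\le1$. On $\mathcal E$ we have $\sum_iv_i\bar u_i^2\le2\Lambda$, and so $\mathbb E[\Gamma\mathbf 1_{\mathcal E}]\le e^{2\Lambda}$. By Cauchy–Schwarz,

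$$\mathbb E\big[|D_jg(Y)|^\ell\mathbf 1_{\mathcal E}\big]^2\le\mathbb E\big[D_jg(Y)^{2\ell}/\Gamma\big]\ \mathbb E[\Gamma\mathbf 1_{\mathcal E}]\le e^{2\Lambda}\,\mathbb E\big[D_jg(X_J)^{2\ell}\big].$$

Substituting into (1) completes the proof. $\square$

### 4.3 Choosing a Block

Lemma 6 is useful only if the derivatives of $g$ have small high moments. We arrange this by keeping most variables hidden while a block is processed.

Let $\phi_i=(X_i-p_i)/\sqrt{v_i}$. Any function $h$ of the bits has an orthonormal expansion $h=\sum_S\hat h(S)\prod_{i\in S}\phi_i$. Define its *noise stability* by

$$N(h)=\sum_S2^{-|S|}\hat h(S)^2.$$

Equivalently, $N(h)=\mathbb E[h(X)h(X'')]$, where $X''$ is obtained from $X$ by redrawing each bit from its prior with probability $1/2$. The following lemma uses standard arguments (see O'Donnell 2014). Its second part is a form of Bonami's hypercontractive inequality, which we prove in the version we need.

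**Lemma 7.**

*(a) If $h$ takes values in $[0,1]$, then $\sum_iN(D_ih)\le1/(2\beta)$.*

*(b) Let $h$ be real-valued and let $\ell\ge1$ be an integer. Let $T$ be a random set, independent of $X$, which contains each coordinate independently with probability at most $\rho=(\beta/5)^\ell$. Then*

$$\mathbb E_T\,\mathbb E_X\big[\mathbb E[h\mid X_T]^{2\ell}\big]\le N(h)^\ell.$$

*Proof.* For (a), we have $D_ih=v_i^{-1/2}\sum_{S\ni i}\hat h(S)\prod_{j\in S\setminus\{i\}}\phi_j$. Since $|S|2^{1-|S|}\le1$,

$$\sum_iN(D_ih)\le\frac2\beta\sum_{S\ne\emptyset}|S|2^{1-|S|}\hat h(S)^2\le\frac2\beta\operatorname{Var}(h)\le\frac1{2\beta}.$$

For (b), let $\xi_i=\phi_i\mathbf 1[i\in T]$, so that $\mathbb E[h\mid X_T]=\sum_S\hat h(S)\prod_{i\in S}\xi_i$. The $\xi_i$ are independent and have mean zero. Each is bounded by $\beta^{-1/2}$ in absolute value and is nonzero with probability at most $\rho$.

For real $a,b$, let $A=a^2+b^2/2$. Expanding the power gives

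$$\begin{aligned}\mathbb E(a+b\xi_i)^{2\ell}&\le a^{2\ell}+\rho\sum_{j=2}^{2\ell}\binom{2\ell}j|a|^{2\ell-j}|b|^j\beta^{-j/2}\\&\le a^2A^{\ell-1}+\rho\big(1+\sqrt{2/\beta}\big)^{2\ell}\,\frac{b^2}2A^{\ell-1}\le A^\ell.\end{aligned}$$

The last step uses $(1+\sqrt{2/\beta})^2\le5/\beta$.

Now write a multilinear polynomial in the $\xi$'s as $H=H_0+\xi_iH_1$, where $H_0$ and $H_1$ do not involve $\xi_i$. The preceding bound and Minkowski's inequality give

$$\|H\|_{2\ell}^2\le\big\|H_0^2+\tfrac12H_1^2\big\|_\ell\le\|H_0\|_{2\ell}^2+\tfrac12\|H_1\|_{2\ell}^2.$$

Induction on the number of variables proves (b). $\square$

### 4.4 Polynomial-time Algorithm

Algorithm 2 maintains a mask $\eta$, a set $R$ of coordinates that it has not yet read, and the view $z=x\setminus(\eta\cup R)$. If $y$ is a string on a subset of $R$, we write $z\circ y$ for $z$ with $y$ inserted. The parameters are

$$B=(5/\beta)^{481},\qquad\tau=\frac\epsilon{16n^3},\qquad\alpha_t=\frac\epsilon{8t^2},\qquad\epsilon_t=\frac\epsilon2+2\sum_{j=1}^t\alpha_j.$$

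For $t\ge1$ we have $0.75\epsilon\le\epsilon_t\le0.92\epsilon$. We have made no attempt to optimize the constants.

The algorithm uses estimates $\tilde f(z)\in[0,1]$ of beliefs, as well as estimates of noise stabilities, each to accuracy $\tau$. The proof explains how to obtain them. Let $\tilde\mu=\tilde f(*,\dots,*)$ and $I_t=[\tilde\mu-\epsilon_t,\ \tilde\mu+\epsilon_t]$. We write $|y|$ for the number of entries of $y$ other than $*$.

> **Algorithm 2** Neutralize
>
> 1. $R:=[n]$, $\eta:=\emptyset$, $z:=(*,\dots,*)$
> 2. **for** $t=1,2,\dots$, **while** $m:=|R|>B(\sqrt n+\epsilon^{-2})$:
>    - $w:=\epsilon\sqrt{\beta m/2}$, $\ \ell:=\lceil24\ln n/\ln w\rceil$, $\ \rho:=(\beta/5)^\ell$, $\ s:=\lfloor\rho m/2\rfloor$
>    - let $h(y)=f(z\circ y)$ for $y\in\{0,1\}^R$
>    - $Q:=$ the $\lceil m/2\rceil$ coordinates $i\in R$ with the smallest estimates of $N(D_ih)$
>    - $J:=$ a uniformly random subset of $Q$ of size $s$
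>    - let $G^\pm(y)=\alpha_t\pm\big(\tilde f(z\circ y)-\tilde f(z)\big)+2\tau|y|$ for $y\in\{0,1,*\}^J$
>    - $\eta^+:=$ Push$(G^+)$ and $\eta^-:=$ Push$(G^-)$
>    - $\zeta:=$ a hybrid of $\eta^-$ and $\eta^+$ with $\tilde f(z\circ(x_J\setminus\zeta))\in I_t$, or $\zeta:=J$ if there is none
>    - $z:=z\circ(x_J\setminus\zeta)$, $\ \eta:=\eta\cup\zeta$, $\ R:=R\setminus J$
> 3. **return** $\eta\cup R$

**Theorem 8.** *For each $\beta\in(0,1/2]$ there is a constant $C_\beta$ with the following property. Let the prior be $\beta$-balanced, let $f:\{0,1\}^n\to[0,1]$ be arbitrary, and let $0<\epsilon\le1/2$ and $1/n\le\delta\le1/2$. Algorithm 2 runs in time polynomial in $n$. With probability at least $1-\delta$ over $X$ and its own randomness, it returns an $\epsilon$-neutralizing mask of size at most*

$$C_\beta\Big(\sqrt{n\ln\tfrac1{\epsilon\delta}}+\epsilon^{-2}\Big).\tag{2}$$

*Proof.* If the loop is never entered, the full mask satisfies the claim. We may therefore assume that $n>B$ and $\epsilon>n^{-1/2}$.

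In every round, $w\ge\sqrt{\beta B/2}\ge(5/\beta)^{240}$. This gives the first bound below. It follows that $\rho m\ge2$, which gives the second:

$$\rho\ge\tfrac\beta5\,n^{-1/10},\qquad s\ge\max\{1,\ \rho m/4\}.\tag{3}$$

In particular, there are at most $n$ rounds.

*Estimates.* A belief $f(z)$ is the mean of $f$ at a random completion of $z$. The quantity $N(D_ih)$ is the mean of $D_if(Y)D_if(Y')$ for two random completions $Y,Y'$ of $z$. These are independent on $\eta$, while on $R$ the string $Y'$ is obtained by redrawing each bit of $Y$ with probability $1/2$.

There are at most $3^n+n4^n$ such quantities over all possible states, and each is the mean of a variable in $[-1,1]$. By Hoeffding's inequality, averaging $O(n/\tau^2)$ samples for each makes all of them accurate to within $\tau$, except with probability $1/(4n)$. The algorithm computes an estimate when it is first needed and stores it, so its running time is polynomial.

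For the analysis, regard the whole table of estimates as drawn in advance, independently of $X$. We count an inaccurate table as a failure, in which case Push may abort. From now on we fix an accurate table.

*The mask is neutralizing.* We claim that $\tilde f(z)\in I_t$ after round $t$. Initially $\tilde f(z)=\tilde\mu$. If a suitable hybrid exists, the claim holds by the choice of $\zeta$. Otherwise $z$ does not change, and the intervals $I_t$ only grow. The returned mask produces the final view $z$, and

$$|f(z)-\mu|\le0.92\epsilon+2\tau\le\epsilon.$$

*A suitable hybrid almost always exists.* Fix the history before round $t$. The bits in $R$ are unread, so they still follow the prior. The block $J$ is chosen without reading them.

Revealing a bit preserves $f$ in expectation, so it changes $\tilde f$ by at most $2\tau$ in expectation. Also, $2\tau|y|\le\alpha_t$. Hence $G^+$ and $G^-$ are reserves of size $\alpha_t$. By Lemma 5, both stay positive, so

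$$\tilde f\big(z\circ(X_J\setminus\eta^+)\big)>\tilde f(z)-2\alpha_t\ge\tilde\mu-\epsilon_t,$$

$$\tilde f\big(z\circ(X_J\setminus\eta^-)\big)<\tilde f(z)+2\alpha_t\le\tilde\mu+\epsilon_t.$$

Suppose that no hybrid has its estimate in $I_t$. Then the estimate for $\eta^-$ lies below $I_t$, and that for $\eta^+$ lies above it. Two consecutive hybrids must have estimates differing by more than $2\epsilon_t\ge1.5\epsilon$. Their true beliefs then differ by more than $\epsilon$. We bound the probability of such a jump using $g(y)=f(z\circ y)$ on $\{0,1\}^J$.

By Lemma 7(a), at least $\lceil m/2\rceil$ coordinates of $R$ have $N(D_ih)\le1/(\beta m)$. Consequently every $j\in Q$ has

$$N(D_jh)\le\frac1{\beta m}+2\tau\le\frac2{\beta m}.$$

Let $T$ contain each element of $Q$ independently with probability $s/|Q|\le\rho$. The most likely size of $T$ is $s$, so $\mathbb P(|T|=s)\ge1/(|Q|+1)\ge1/n$. Conditioned on this event, $T$ has the law of $J$. For $j\in J$ we have $D_jg=\mathbb E[D_jh\mid X_J]$. Lemma 7(b) therefore gives, for each $j\in Q$,

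$$\mathbb E_J\Big[\mathbf 1[j\in J]\ \mathbb E\big[D_jg(X_J)^{2\ell}\big]\Big]\le n\Big(\frac2{\beta m}\Big)^\ell.\tag{4}$$

Take $\Lambda=20\ln n$. By Lemma 5, the probability that either effort exceeds $\Lambda$ is at most $(4/\alpha_t)n^{-5}\le32n^{-5/2}$.

Next apply Lemma 6, average over $J$ using Jensen's inequality and (4), and sum over $j\in Q$. The probability of a jump with both efforts at most $\Lambda$ is at most

$$n\cdot e^\Lambda\epsilon^{-\ell}\cdot\sqrt n\Big(\frac2{\beta m}\Big)^{\ell/2}=n^{43/2}w^{-\ell}\le n^{-5/2}.$$

Summing over the rounds, every round finds a suitable hybrid except with probability $33n^{-3/2}\le1/(4n)$.

*The mask is small.* Let $s_t$ be the block size in round $t$. Apply Lemma 5 to both runs of that round with $\gamma=\delta/(16t^2)$. Except with probability $\sum_t\delta/(4t^2)\le\delta/2$, every round satisfies

$$|\eta^+\cup\eta^-|\le8\sqrt{s_tL_t/\beta},\qquad L_t=\ln\frac{256\,t^4}{\epsilon\delta}.\tag{5}$$

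Every hybrid is contained in $\eta^+\cup\eta^-$, so it remains to sum (5). Call a round *early* if $w\ge n^{1/20}$, and *late* otherwise. The early rounds come first, because $w$ decreases with $m$.

In an early round, $\ell\le480$, so $\rho\ge\rho_1:=(\beta/5)^{480}$. By (3), $s_t\le m\le n(1-\rho_1/4)^{t-1}$. Hence the sum of (5) over early rounds is $O_\beta\big(\sqrt{n\ln(1/(\epsilon\delta))}\big)$.

In a late round, $m<2n^{1/10}/(\beta\epsilon^2)$. This also bounds the sum of $s_t$ over all late rounds. By (3), there are $O_\beta(n^{1/10}\ln n)$ late rounds, and in each of them $L_t=O(\ln n)$. By Cauchy–Schwarz, their total contribution is

$$O_\beta\Big(\frac{n^{1/10}\ln n}\epsilon\Big)\le O_\beta\Big(\frac{n^{1/4}}\epsilon\Big)\le O_\beta\big(\sqrt n+\epsilon^{-2}\big).$$

Finally, at most $B(\sqrt n+\epsilon^{-2})$ coordinates remain in $R$. This proves (2), with total failure probability at most $\frac1{4n}+\frac1{4n}+\frac\delta2\le\delta$. $\square$

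Combining the two bounds answers our question.

**Corollary 9.** *Fix $\beta$, and let $n_0$ and $\epsilon_0\le1/2$ be as in Theorem 4. For $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, the supremum of $\mathbb E\,K_\epsilon(X)$ over all $\beta$-balanced priors and all predictions is*

$$\Theta_\beta\Big(\min\big\{n,\ \sqrt{n\ln(1/\epsilon)}+\epsilon^{-2}\big\}\Big).$$

*Proof.* The lower bound is Theorem 4 with $\delta=1/4$. For the upper bound, Theorem 8 bounds the $(1-\delta)$-quantile of $K_\epsilon$ by (2) for $1/n\le\delta\le1/2$. For larger $\delta$ use the bound at $1/2$, and for smaller $\delta$ use $K_\epsilon\le n$. Integrating over $\delta$ gives the claim. $\square$

Total silence is one example of a mask chosen without looking at the realization. Any other such mask can be imitated at the same cost.

**Corollary 10.** *Under the assumptions of Theorem 8, let $T$ be a given mask of any size, independent of $X$. With probability at least $1-\delta$, one can find in polynomial time a mask $\eta\subseteq T$, of size at most (2), such that $|f(X\setminus\eta)-f(X\setminus T)|\le\epsilon$.*

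*Proof.* Condition on $T$ and on the bits outside it. What remains of $f$ is a function of $X_T$ with mean $f(X\setminus T)$. Pad it with independent dummy bits to $n$ variables, apply Theorem 8, and discard the dummy coordinates from the mask. $\square$

This applies to the targeted $\ell_1$ objective of Estornell et al., even though that objective involves all $n$ second-layer variables. Take $f(x)$ to be the expected $\ell_1$ distance between the second layer and the target, given $X=x$, divided by $n$. With probability $1-\delta$, the budget (2) then matches any given realization-independent mask to within an additive $\epsilon n$.

## 5 Conclusion

We asked how much evidence must be withheld to leave an oblivious observer at the prior. For a single prediction from independent bits with balanced priors, the worst-case answer for small $\epsilon$ is of order $\sqrt{n\log(1/\epsilon)}+\epsilon^{-2}$, capped at $n$. Simple threshold networks are already the hardest to neutralize, up to constants. Although optimal masks are hard to compute in general, this budget can be met in polynomial time for any prediction that can be evaluated. On the other hand, rare bits or a second prediction can force the adversary to hide almost everything.

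Our constants are much too large for practical use. We have not determined the optimal dependence on $\beta$, or the budget needed for failure probabilities far below $1/n$.
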